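# Logistic Q-Learning under Realizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logistic Bellman error of Bas-Serrano, Curi, Krause and Neu (2021) is a convex loss for action-value functions. If the MDP is linear in the features, its minimizer yields a policy with suboptimality $O(1/\eta)$, where $1/\eta$ is the regularization strength. We ask what happens if the features represent only the optimal action-value function $Q^*$. We show that the return still converges to the optimum, without any assumption on action gaps. The worst-case rate, however, is exactly $\gamma^{(1+o(1))\log^*\eta}$, where $\gamma\ge0.9$ is the discount factor and $\log^*$ is the iterated logarithm. A small constant error thus requires $\eta$ to be a tower of exponentials whose height is proportional to the effective horizon. The lower bound holds for all iterates of Q-REPS, in a deterministic MDP whose only feature is $Q^*$. We also settle two intermediate cases: the rate is $\Theta(1/\log\eta)$ under concentrability and $(\log\eta)^{-1+o(1)}$ under Bellman completeness.

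## 1 INTRODUCTION

The logistic Bellman error (LBE) is the dual of a regularized and relaxed linear program (LP) for optimal control. It is the loss behind the Q-REPS algorithm of Bas-Serrano et al. (2021). Those authors justify the relaxation by assuming that rewards and transitions are linear in the features, and they motivate this assumption by the need to represent $Q^*$. Linearity of the MDP is much stronger than that need. Is representing $Q^*$ enough?

There is reason to think so. If $Q^*$ is linear, the relaxed LP has the correct optimal value, and the minimum of the LBE approaches this value at rate $1/\eta$. We show that the return of the resulting policy also converges, but at a rate that depends sharply on what else is assumed:

| Assumption | Worst-case suboptimality | Result |
|---|---|---|
| Linear MDP, or every $Q^\pi$ linear | $O(1/\eta)$ | essentially known |
| $Q^*$ linear, with concentrability | $\Theta(1/\log\eta)$ | Theorem 3 |
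| Bellman completeness | $(\log\eta)^{-1+o(1)}$ | Theorem 4 |
| $Q^*$ linear | $\gamma^{(1+o(1))\log^*\eta}$ | Theorems 1 and 2 |

Here the two regularization parameters of the LBE are equal, and the exact loss is minimized exactly.

The last rate is slower than the inverse of any fixed iterate of the logarithm. For $\eta=10^{10^6}$ there is a deterministic MDP with ten states on which Q-REPS never leaves the uniform policy, although that policy is more than $0.002$ suboptimal. The only feature is $Q^*$ itself, and the data distribution covers every state-action pair.

**Related Work.** Q-REPS descends from REPS (Peters et al., 2010). Later analyses cover tabular MDPs (Pacchiano et al., 2021), linear MDPs (Viano et al., 2022), and features that are nearly closed under the Bellman operators of all policies (Neu and Okolo, 2023). We know of no guarantee for the LBE under realizability of $Q^*$ alone, or under completeness for the optimality operator alone.

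It is known that an accurate LP value need not give a good policy (de Farias and Van Roy, 2003; Bas-Serrano and Neu, 2020). Positive results for weak features add further ingredients. Shariff and Szepesvári (2020) solve a new LP at each visited state. Chen and Jiang (2022) assume an action gap. Zhan et al. (2022) and Uehara et al. (2023) assume realizability of additional objects, such as regularized solutions or multipliers.

The idea closest to ours is that of Liu, Snyder and Wei (2026). In their offline lower bound, a near-tie steers the learner into a region that the data do not cover. In our examples the data cover everything, and the loss itself removes the coverage. This can be repeated at every time step, which produces the tower.

Other lower bounds are exponential for planning with linear $Q^*$ (Weisz et al., 2021) and doubly exponential in the horizon for softmax policy gradient (Li et al., 2023). Like the latter, ours concern a particular method. We are not aware of an earlier tight tower-type convergence rate for a policy-optimization method.

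**Notation.** We write $\langle\cdot,\cdot\rangle$ for the inner product and $D(\cdot\|\cdot)$ for the relative entropy. Inequalities between functions are pointwise, and functions of the state are also treated as functions of state-action pairs. The $n$-fold composition of $\exp$ is $\exp^{\circ n}$, and $\log^*\eta$ is the least $n\ge0$ with $\exp^{\circ n}(1)\ge\eta$.

## 2 BACKGROUND

We consider an MDP with finite state space $\mathcal X$, finite action space $\mathcal A$ of size at least two, transition function $P$, rewards $r\in[0,1]$, discount factor $\gamma\in(0,1)$ and initial distribution $\nu_0$. A policy $\pi$ has normalized occupancy measure $d^\pi$, state marginal $\nu^\pi$ and return $R(\pi)=\langle d^\pi,r\rangle$. A star marks the quantities of a fixed optimal policy.

The *gap function* is $g=V^*-Q^*\in[0,\frac1{1-\gamma}]$. The performance-difference lemma (Kakade and Langford, 2002) states that
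$$R^*-R(\pi)=\langle d^\pi,g\rangle=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^tg(X_t,A_t).\tag{1}$$

**The logistic Bellman error.** Let $\Phi$ be a feature matrix with column span $\mathcal F$. Let $\pi_0$ be the uniform policy, and let $\mu_0$ be a positive *reference distribution* on $\mathcal X\times\mathcal A$. Given $\eta,\alpha>0$, define
$$Q_\theta=\Phi\theta,\qquad V_\theta(x)=\frac1\alpha\log\sum_a\pi_0(a|x)e^{\alpha Q_\theta(x,a)},\qquad \Delta_\theta=r+\gamma PV_\theta-Q_\theta .$$
The LBE is
$$\mathcal G(\theta)=\rho_\theta+(1-\gamma)\langle\nu_0,V_\theta\rangle,\qquad \rho_\theta=\frac1\eta\log\big\langle\mu_0,e^{\eta\Delta_\theta}\big\rangle.\tag{2}$$
Both $\rho_\theta$ and each $V_\theta(x)$ are convex in $\theta$. The associated policy and tilted distribution are
$$\pi_\theta=\pi_0\,e^{\alpha(Q_\theta-V_\theta)},\qquad \mu_\theta=\mu_0\,e^{\eta(\Delta_\theta-\rho_\theta)} .$$
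Adding a constant to $Q_\theta$ changes none of $\mathcal G$, $\pi_\theta$ and $\mu_\theta$.

We call $\pi_\theta$ an *LBE policy* if $\theta$ minimizes $\mathcal G$. Our upper bounds apply to every minimizer, and minimizers exist in all our examples. The bounds use the quantities
$$\delta=\frac{D(d^*\|\mu_0)}\eta+\frac{\log|\mathcal A|}\alpha,\qquad L=\max\Big\{1,\ \log\frac1{\min\mu_0}\Big\}.$$
Both $D(d^*\|\mu_0)$ and $\log|\mathcal A|$ are at most $L$. Hence $\delta\le2L/\eta$ whenever $\alpha\ge\eta$.

**Iterating the minimization.** In round $k=0,1,\dots$, Q-REPS minimizes (2) with $\pi_k$ in place of $\pi_0$ and $d^{\pi_k}$ in place of $\mu_0$. The resulting policy is $\pi_{k+1}$. In particular, $\pi_1$ is an LBE policy for $\mu_0=d^{\pi_0}$.

We also consider the *proximal variant*, whose reference in each round is the tilted distribution from the previous round. This is mirror descent on the relaxed LP.

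## 3 THE SURROGATE OCCUPANCY MEASURE

The LBE judges a policy by the distributions
$$\nu_\theta=(1-\gamma)\nu_0+\gamma P^{\mathsf T}\mu_\theta,\qquad d_\theta(x,a)=\nu_\theta(x)\,\pi_\theta(a|x).$$
Indeed, differentiating (2) gives
$$\nabla\mathcal G(\theta)=\Phi^{\mathsf T}(d_\theta-\mu_\theta).\tag{3}$$
At a minimizer in a linear MDP, $d_\theta$ is the occupancy measure of $\pi_\theta$ (Bas-Serrano et al., 2021, Proposition 4). In general it is only a surrogate. We drop the subscript $\theta$ when it refers to a minimizer.

**Proposition 1.** *If $Q^*\in\mathcal F$, every minimizer satisfies $R^*-\delta\le\mathcal G(\theta)\le R^*$ and*
$$\langle d,g\rangle+\frac{D(d^*\|\mu)}\eta\le\delta .$$
*If $Q^\pi\in\mathcal F$ for the LBE policy $\pi$, then $R^*-R(\pi)\le\delta$.*

The proof is in Appendix A.1. The last statement uses $Q^\pi$ as a comparator, as Neu and Okolo (2023) do, and gives the first row of the table.

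Under realizability, the policy is therefore nearly optimal on $d$. By (1), its return depends on $d^\pi$ instead. The next inequality, proved in Appendix A.2, limits how little weight the surrogate can give to the transitions of the policy.

**Proposition 2.** *Let $Q^*\in\mathcal F$ and $\alpha\ge\eta$. For every minimizer there is a function $u:\mathcal X\to[0,\infty)$ with $(1-\gamma)\langle\nu_0,u\rangle\le2L$ such that, for all $x,a$,*
$$\gamma(Pu)(x,a)+\log\frac1{\mu(x,a)}\le u(x)+\eta\,g(x,a).$$

The intuition for the tower is as follows. A mistake of size $k/\eta$ can reduce the surrogate weight of the next state by a factor $e^{-k}$. A mistake of size $e^k/\eta$ at that state then adds only $1/\eta$ to $\langle d,g\rangle$. So each mistake can hide an exponentially larger one, and a mistake of constant size can be hidden after $\log^*\eta$ steps.

Rates in $\eta$ are also iteration complexities, by the following standard fact (Appendix A.3).

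**Proposition 3.** *After $K$ rounds with parameters $(\eta,\alpha)$, the proximal variant outputs an LBE policy for the parameters $(K\eta,K\alpha)$.*

## 4 ANALYSIS

We use the following conditions, writing $(Mf)(x)=\max_af(x,a)$.

**Assumption 1 (Realizability).** $Q^*\in\mathcal F$.

**Assumption 2 (Concentrability).** $\nu^\pi\le C\nu^*$ for every policy $\pi$.

**Assumption 3 (Bellman completeness).** $r+\gamma PMf\in\mathcal F$ for every $f\in\mathcal F$.

Assumption 2 follows from the concentrability condition of Bas-Serrano et al. (2021). Assumption 3 is the condition of zero inherent Bellman error (Zanette et al., 2020). It implies Assumption 1, because value iteration stays in $\mathcal F$. For $\varepsilon\in(0,1)$ we write
$$n_\varepsilon=\left\lceil\frac{\log(1/\varepsilon)}{\log(1/\gamma)}\right\rceil .$$

**Realizability alone.** Our first result shows that realizability suffices. The bound does not involve the number of features, their scale, or any action gap.

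**Theorem 1.** *Suppose that Assumption 1 holds and*
$$\alpha\ge\eta\ge\exp^{\circ n_\varepsilon}\!\left(\frac{14L}{(1-\gamma)\varepsilon}\right).$$
*Then every LBE policy satisfies $R^*-R(\pi)\le3\varepsilon$.*

The tower is necessary, and further rounds of Q-REPS do not help.

**Theorem 2.** *Let $\gamma\ge0.9$, $\eta>1$ and $T=\log^*\eta$. There is a deterministic MDP with $T+6$ states, $T+4$ actions and the single feature $Q^*$ with the following property. For every $\alpha>0$, all iterates of Q-REPS equal $\pi_0$, and*
$$R^*-R(\pi_0)\ge\frac{\gamma^T}{300}.$$
*Moreover, $d^{\pi_0}\ge(1-\gamma)\gamma^T/\big(300(T+4)^2\big)$.*

The proofs are in Appendices A.4 and A.5. Together they determine the rate.

**Corollary 1.** *Fix $\gamma\ge0.9$ and let $\alpha\ge\eta\to\infty$. Over instances satisfying Assumption 1 and $L\le(\log^*\eta)^2$, the worst-case suboptimality of an LBE policy is*
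$$\gamma^{(1+o(1))\log^*\eta}.$$
*The same holds for the best iterate of Q-REPS, with $\mu_0=d^{\pi_0}$. It also holds for the $K$th iterate of the proximal variant, with $K\eta$ in place of $\eta$.*

*Proof.* Let $T=\log^*\eta$, so that $\eta>\exp^{\circ(T-1)}(1)$. Put
$$n=T-1-\log^*\!\big(14T^2\gamma^{-T}/(1-\gamma)\big)=T-o(T).$$
Theorem 1 applies with $\varepsilon=\gamma^n$ and gives the upper bound, including for the first iterate of Q-REPS. The instance of Theorem 2 has $L=O(T)$ and gives the lower bound. Proposition 3 transfers both bounds to the proximal variant. ∎

Thus mirror descent finds the optimal value at rate $1/K$, while the return of its policy converges at the worst-case rate $\gamma^{(1+o(1))\log^*K}$.

**Realizability with concentrability.** Suppose we keep the concentrability assumption of Bas-Serrano et al. (2021) and weaken only their linearity assumption. The tower then collapses to a single exponential.

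**Theorem 3.**

*(a) Under Assumptions 1 and 2, for $\eta>1$, every LBE policy satisfies*
$$R^*-R(\pi)\le\frac{2C}{(1-\gamma)\log\eta}\Big(D(d^*\|\mu_0)+\frac\eta\alpha\log|\mathcal A|\Big).$$

*(b) Fix $\gamma$. For every large enough $\eta$, there is an instance with four states, two actions, two features and uniform $\mu_0$ that satisfies Assumptions 1 and 2 with $C=1$. On it, for every $\alpha$, every LBE policy has $R^*-R(\pi)=\Omega(1/\log\eta)$.*

The proof is in Appendix A.6. In the instance of part (b), the actions do not even affect the transitions.

**Bellman completeness.** Completeness concerns the hard maximum and does not extend to softmax policies. For this reason Golowich and Moitra (2024) work with perturbed greedy policies. We show that the softmax policy of the LBE converges regardless, and we quantify the cost of using it.

**Theorem 4.**

*(a) Under Assumption 3, for every $\varepsilon\in(0,1)$, every LBE policy satisfies*
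$$R^*-R(\pi)\le2\varepsilon+n_\varepsilon\,|\mathcal A|^{2n_\varepsilon/((1-\gamma)\varepsilon)}\,\delta .$$
*For $\alpha\ge\eta$ and fixed $\gamma$ and $L$, this gives the rate $O(\log\log\eta/\log\eta)$.*

*(b) Fix $\gamma$. For every large enough $\eta=\alpha$, there is an instance with ten states, two actions, four features and uniform $\mu_0$ that satisfies Assumption 3. On it, every LBE policy has*
$$R^*-R(\pi)=\Omega\big(1/(\log\eta\cdot\log\log\eta)\big).$$

The proof is in Appendix A.7. The explicit upper bounds in Theorems 3 and 4 depend on $\mu_0$ only through $D(d^*\|\mu_0)$, so they do not involve the number of states.

**Tuning the parameters.** Theorem 1 assumes $\alpha\ge\eta$, and the instance of Theorem 2 depends on $\eta$. Our last result, proved in Appendix A.8, addresses both points.

**Proposition 4.** *The following hold for deterministic MDPs with the single feature $Q^*$.*

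*(a) For every $\eta\ge1$, there is an instance with four states, two actions and uniform $\mu_0$ such that, for all $\alpha<\gamma\eta/(3+3\log\eta)$, every LBE policy has $R^*-R(\pi)\ge\gamma(1-\gamma)/4$.*

*(b) For all integers $n\ge1$ and $N\ge11(n+1)$, there is an instance with $\mu_0\ge1/(4N(n+2)^2)$ such that, for all $\alpha$ and all $\eta\le N^{n-1}$, every LBE policy has $R^*-R(\pi)\ge(1-\gamma)\gamma^n/e$.*

By part (a), a schedule such as $\alpha=\eta^{0.99}$ admits no uniform rate at all. By part (b), $\eta$ must be exponential in the horizon even if it is tuned to the instance.

## 5 CONCLUSION

Representing $Q^*$ is enough for the minimizer of the logistic Bellman error to approach the optimal return, but at a rate of no practical use. The convergence of the loss value does not reveal this.

**Limitations of the results.** All statements concern the exact loss and a known, realizable feature map. The upper bounds cover one minimization and the proximal variant, but not the later iterates of Q-REPS. Among the lower bounds, only Theorem 2 uses an on-policy reference, and it requires $\gamma\ge0.9$. The bounds in Theorem 4 differ by a factor $(\log\log\eta)^2$. We have not determined the exact complexity when $\eta$ is tuned to the instance.

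**The initial distribution.** Our hard MDPs are easy to solve by other means, so the slow rates are properties of the objective. Suppose $\nu_0$ is replaced in (2) by a distribution $\nu_0'$ with $\nu^\pi\le C\nu_0'$ for all $\pi$. Then $\nu\ge(1-\gamma)\nu_0'$, and Proposition 1 bounds the suboptimality by $2CL/((1-\gamma)\eta)$ for $\alpha\ge\eta$. This is the familiar role of state-relevance weights (de Farias and Van Roy, 2003). Our results show that coverage by the reference distribution cannot play this role outside the strongly realizable settings.

## A Omitted proofs

Throughout, $\bar g(x)=\sum_a\pi(a|x)g(x,a)$, so that $\langle d,g\rangle=\langle\nu,\bar g\rangle$. In the examples, rewards are written as $r=1-c$ for a *cost* $c$, and $o$ is an absorbing state with zero cost.

### A.1 The proof of Proposition 1

Suppose the state marginal of $d'$ is $(1-\gamma)\nu_0+\gamma P^{\mathsf T}\mu'$. Then, for any functions $Q'$ on $\mathcal X\times\mathcal A$ and $V'$ on $\mathcal X$,
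$$\langle d'-\mu',Q'\rangle=\langle d',Q'-V'\rangle+(1-\gamma)\langle\nu_0,V'\rangle+\langle\mu',r+\gamma PV'-Q'\rangle-\langle\mu',r\rangle.\tag{4}$$

First take $\mu'=d'=d^*$ and $(Q',V')=(Q,V)$. Since $Q-V\le\frac1\alpha\log|\mathcal A|$ and $\Delta=\rho+\frac1\eta\log(\mu/\mu_0)$, we get
$$R^*\le\mathcal G(\theta)+\delta-D(d^*\|\mu)/\eta.\tag{5}$$

Next take $(\mu',d')=(\mu,d)$. By (3), the left side of (4) vanishes whenever $Q'\in\mathcal F$. For $(Q',V')=(Q,V)$, nonnegativity of the relative entropy gives $\langle d,Q-V\rangle\ge0$ and $\langle\mu,\Delta\rangle\ge\rho$. Hence
$$\mathcal G(\theta)\le\langle\mu,r\rangle.\tag{6}$$

For $(Q',V')=(Q^*,V^*)$ and an arbitrary $\theta$, identity (4) reads
$$\langle d_\theta-\mu_\theta,Q^*\rangle=R^*-\langle\mu_\theta,r\rangle-\langle d_\theta,g\rangle.\tag{7}$$
If $Q^*\in\mathcal F$, a minimizer therefore has $\langle\mu,r\rangle=R^*-\langle d,g\rangle$. Together with (5) and (6), this proves the first claim.

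If $Q^\pi\in\mathcal F$, then (4) with $(Q^\pi,V^\pi)$ gives $R(\pi)=\langle\mu,r\rangle$. This is at least $R^*-\delta$ by (5) and (6). ∎

### A.2 The proof of Proposition 2

Define
$$u=\eta\Big(V+\frac{\rho}{1-\gamma}-V^*\Big)+\frac{2L}{1-\gamma}.$$
By Proposition 1, $(1-\gamma)\langle\nu_0,u\rangle=\eta(\mathcal G(\theta)-R^*)+2L\le2L$. Using $g=V^*-r-\gamma PV^*$, we obtain
$$\gamma Pu-u-\eta g=\eta(\Delta-\rho)+\eta(Q-V)-2L\le\log\frac\mu{\mu_0}+\log|\mathcal A|-2L\le\log\mu .$$
This is the stated inequality. Applying it to a state that minimizes $u$ and an optimal action there gives $\gamma\min u\le\min u$. Thus $u\ge0$. ∎

### A.3 The proof of Proposition 3

Let $\theta_j,Q_j,V_j,\Delta_j$ belong to the $j$th minimization, and let $\bar\theta=\frac1K\sum_{j=1}^K\theta_j$. Composing the updates gives
$$\pi_K=\pi_0\,e^{\alpha\sum_j(Q_j-V_j)},\qquad \mu_K\propto\mu_0\,e^{\eta\sum_j\Delta_j}.$$
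Since $\pi_K(\cdot|x)$ sums to one, $\frac1K\sum_jV_j$ equals $V_{\bar\theta}$ computed with parameter $K\alpha$. It follows that $\frac1K\sum_j\Delta_j=\Delta_{\bar\theta}$, and so $(\pi_K,\mu_K)=(\pi_{\bar\theta},\mu_{\bar\theta})$ for the parameters $(K\eta,K\alpha)$.

The gradient (3) depends only on this pair. It vanishes because $\theta_K$ minimizes the loss of the last round. By convexity, $\bar\theta$ is a minimizer. ∎

### A.4 The proof of Theorem 1

Let $z=u+\eta g\ge0$, with $u$ from Proposition 2. That proposition gives $\gamma Pu\le z$ and $\mu\ge e^{-z}$. Proposition 1 gives $\eta\langle\nu,\bar g\rangle\le2L$. Since $\nu\ge\gamma\mu(x,a)P(\cdot|x,a)$ for each pair $(x,a)$, we obtain
$$\gamma\eta\,(P\bar g)(x,a)\le2Le^{z(x,a)}.$$

Now run $\pi$ in the true MDP. Put $Z_t=z(X_t,A_t)$, and let $\mathcal H_t$ be the history up to $(X_t,A_t)$. The inequalities above, together with $\nu\ge(1-\gamma)\nu_0$, give
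$$\mathbb EZ_0\le\frac{4L}{1-\gamma},\qquad \gamma\,\mathbb E[Z_{t+1}\mid\mathcal H_t]\le Z_t+2Le^{Z_t}\le3Le^{Z_t}.\tag{8}$$

Set $b=7L/((1-\gamma)\varepsilon)$, $b_0=b$ and $b_{t+1}=be^{b_t}$. Let $\tau$ be the first time at which $Z_t>b_t$. Markov's inequality and (8) give
$$\mathbb P(\tau=0)\le\frac{4L}{(1-\gamma)b},\qquad\gamma\,\mathbb P(\tau=t+1)\le\frac{3L}b .$$
Summing over $t$ yields $\mathbb E\gamma^\tau\le7L/((1-\gamma)b)=\varepsilon$.

Let $n=n_\varepsilon$, and split the sum in (1) at $\sigma=\min\{\tau,n\}$. For $t<\sigma$ we have $g(X_t,A_t)\le b_{n-1}/\eta$. For the remaining terms,
$$\mathbb E\Big[\sum_{j\ge0}\gamma^jg(X_{\sigma+j},A_{\sigma+j})\,\Big|\,\mathcal H_\sigma\Big]=V^*(X_\sigma)-Q^\pi(X_\sigma,A_\sigma)\le\frac1{1-\gamma}.$$
Therefore
$$R^*-R(\pi)\le\frac{b_{n-1}}\eta+\gamma^n+\mathbb E\gamma^\tau\le\frac{b_{n-1}}\eta+2\varepsilon .$$

Finally, $2b\le e^{b_t}$ implies $2b_{t+1}\le e^{2b_t}$. Hence $b_n\le\exp^{\circ n}(2b)\le\eta$. Since $b_n\ge b_{n-1}/\varepsilon$, the first term is at most $\varepsilon$. ∎

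### A.5 The proof of Theorem 2

The MDP has a chain of growing mistakes and a side branch. The side branch is tuned to cancel the small gradient that the chain produces.

**The MDP.** There is one action *stop* and there are $T+3$ copies of an action *go*. The uniform policy plays *go* with probability $\beta=\frac{T+3}{T+4}$. We have $\beta\ge\frac45$ and $\beta^{T+1}\ge1/e$.

Let $k_t=\exp^{\circ t}(1)$ for $t<T$, and let $k_T=\eta$. This sequence increases, starts at $k_0=1$, and satisfies $k_t\le e^{k_{t-1}}$. For a parameter $\lambda\in[0,\frac12]$, the transitions and scaled costs $k=\eta c$ are as follows.

| State | *stop*: next state, $k$ | *go*: next state, $k$ |
|---|---|---|
| $x_t$, for $0\le t\le T$ | $o,\ 0$ | $x_{t+1},\ k_t$ |
| $x_{T+1}$ | $x_{T+1},\ \eta$ | $x_{T+1},\ \eta$ |
| $s$ | $y,\ 1$ | $y,\ 1$ |
| $y$ | $o,\ 0$ | $y',\ \lambda$ |
| $y'$ | $y',\ \lambda$ | $y',\ \lambda$ |

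The initial distribution is $\nu_0(x_0)=0.01$ and $\nu_0(s)=0.99$.

Always playing *stop* is optimal, so $R^*=1-0.99(1-\gamma)/\eta$. The scaled gap $\eta g$ of *go* equals $k_t$ at $x_t$ for $t<T$, $k_T/(1-\gamma)$ at $x_T$, and $\lambda/(1-\gamma)$ at $y$. All other gaps vanish.

**The derivative at zero.** Let $\mu_0=d^{\pi_0}$. At $\theta=0$, for any $\alpha$, we have $\pi_\theta=\pi_0$ and
$$\mu_\theta=\mu_0e^{-k}/W,\qquad W=\langle\mu_0,e^{-k}\rangle\le1 .$$
By (3) and (7),
$$\eta\,\mathcal G'(0)=\langle\mu_\theta,k\rangle-0.99(1-\gamma)-\langle d_\theta,\eta g\rangle .$$

Put $p_t=(1-\gamma)\gamma^t\beta^{t+1}$ for $t<T$ and $p_T=\gamma^T\beta^{T+1}$, so that $\sum_tp_t\le1$. Under $\mu_0$, the chain pairs with scaled cost $k_t$ have total mass $0.01p_t$. The state $s$ has mass $0.99(1-\gamma)$. The pairs $(y,\textit{go})$ and $(y',\cdot)$ have total mass $0.99\gamma\beta$. Hence
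$$W\langle\mu_\theta,k\rangle=0.99\big[(1-\gamma)e^{-1}+\gamma\beta\lambda e^{-\lambda}\big]+0.01\sum_{t=0}^Tp_tk_te^{-k_t}.$$

The surrogate has $\nu_\theta(x_0)=0.01(1-\gamma)$. Its mass at $y$ is $\gamma$ times the $\mu_\theta$-mass of $s$. For $1\le t\le T$, its mass at $x_t$ is $\gamma$ times the $\mu_\theta$-mass of the pairs $(x_{t-1},\textit{go})$. Hence
$$W\langle d_\theta,\eta g\rangle=0.99\,\gamma\beta\lambda e^{-1}+0.01\Big[p_0W+\sum_{t=1}^Tp_tk_te^{-k_{t-1}}\Big].$$

Combining these expressions gives $W\eta\,\mathcal G'(0)=0.99F_1-0.01F_2$, where
$$F_1=\gamma\beta\lambda(e^{-\lambda}-e^{-1})-(1-\gamma)(W-e^{-1}),$$
$$F_2=p_0(W-e^{-1})+\sum_{t=1}^Tp_tk_t\big(e^{-k_{t-1}}-e^{-k_t}\big).$$

**The choice of $\lambda$.** At $\lambda=0$ we have $W\ge0.99\gamma>e^{-1}$. Then $F_1<0<F_2$, and so $\mathcal G'(0)<0$.

At $\lambda=\frac12$ we have
$$F_1\ge0.9\cdot0.8\cdot0.5\cdot0.238-0.1\cdot0.633>0.02 .$$
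Also $F_2\le\sum_tp_t\le1$, because $k_te^{-k_{t-1}}\le1$. So $\mathcal G'(0)>0$.

By continuity, some $\lambda$ that does not depend on $\alpha$ gives $\mathcal G'(0)=0$. The function $V_\theta(x_0)$ is strictly convex in $\theta$, so zero is the unique minimizer. Thus $\pi_1=\pi_0$, and every later round of Q-REPS repeats the first one.

By (1), the mistake at $x_T$ alone contributes $0.01p_T\ge\gamma^T/300$ to the suboptimality. Under $\pi_0$, the state $o$ has occupancy at least $0.99\gamma^2/(T+4)$, and every other state has occupancy at least $(1-\gamma)\gamma^T/300$. Dividing by the number of actions gives the bound on $d^{\pi_0}$. ∎

### A.6 The proof of Theorem 3

**Part (a).** The distributions $\nu^*$ and $\nu$ are the images of $d^*$ and $\mu$ under the same Markov kernel, $(1-\gamma)\nu_0+\gamma P(\cdot|x,a)$. The data-processing inequality and Proposition 1 give $D(\nu^*\|\nu)\le\eta\delta$.

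Let $h=(1-\gamma)\bar g\in[0,1]$. Then $\langle\nu,h\rangle\le\delta$ and $\eta^h\le1+\eta h$. The Donsker–Varadhan inequality $\langle\nu^*,f\rangle\le D(\nu^*\|\nu)+\log\langle\nu,e^f\rangle$, applied to $f=h\log\eta$, gives
$$\langle\nu^*,h\rangle\log\eta\le\eta\delta+\log(1+\eta\delta)\le2\eta\delta .$$
The claim follows from $R^*-R(\pi)=\langle\nu^\pi,\bar g\rangle\le C\langle\nu^*,h\rangle/(1-\gamma)$.

**Part (b).** The states are $s,s',y,o$, and the actions are *stop* and *go*. Under either action, $s$ moves to $s'$ and all other states move to $o$. Thus $C=1$. The only nonzero costs are
$$c(s',\textit{go})=1,\qquad c(y,\textit{go})=1/\eta,$$
so $Q^*=\frac1{1-\gamma}-c$. The features are $Q^*$ and a function $\psi$ of the state. It equals $2\log\eta$ at $s$, one at $y$, and zero elsewhere.

Consider $Q_\theta=\psi/\eta$. Then $\pi_\theta=\pi_0$ and $\mu_\theta=e^{-\eta c-\psi}/W$ with $W\in[1,8]$. It follows that
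$$\langle\mu_\theta,\psi\rangle=\Theta(1),\qquad\langle\mu_\theta,c\rangle=\Theta(1/\eta),\qquad\mu_\theta(s,\cdot)\le\eta^{-2}.$$

None of these quantities depends on $\nu_0$. With $\nu_0(y)=\eta^{-2}$, we have
$$\langle d_\theta,\psi\rangle=2(1-\gamma)\nu_0(s)\log\eta+O(\eta^{-2}),\qquad\langle d_\theta,c\rangle=\tfrac12(1-\gamma)\nu_0(s')+O(\eta^{-2}),$$
and the remainders do not depend on $\nu_0(s)$ or $\nu_0(s')$. For large $\eta$, we can therefore choose $\nu_0(s)=\Theta(1/\log\eta)$ and $\nu_0(s')=\Theta(1/\eta)$ so that $d_\theta-\mu_\theta$ is orthogonal to $\psi$ and $c$. The remaining initial mass goes to $o$. By (3), $\theta$ is then a minimizer.

The policy and $V_\theta(s')$ depend only on the coefficient of $Q^*$, and $V_\theta(s')$ is strictly convex in it. Since $\nu_0(s')>0$, all minimizers give the uniform policy. Its suboptimality is at least $\gamma(1-\gamma)\nu_0(s)/2=\Omega(1/\log\eta)$. ∎

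### A.7 The proof of Theorem 4

**Part (a).** We bound the accumulated gap of $\pi$ by functions built from hard maxima, to which completeness applies. Taking $f=0$ in Assumption 3 shows that $r\in\mathcal F$. Hence $PMf\in\mathcal F$ for all $f\in\mathcal F$.

Let $\xi=\alpha(MQ-Q)\ge0$. Then $e^{-\xi}/|\mathcal A|\le\pi\le e^{-\xi}$. The second inequality gives $\sum_a\pi(a|x)\xi(x,a)\le\log|\mathcal A|$. Put $b=\log|\mathcal A|/\varepsilon$, and define
$$Y_0=0,\qquad Y_{j+1}=M\big(g+\gamma PY_j-\xi/b\big).$$

Two properties follow by induction.

1. We have $0\le Y_j\le V^*$. The lower bound holds because each state has an action with $\xi=0$. The upper bound holds because $g+\gamma PY_j\le g+\gamma PV^*=V^*-r$.
2. We have $PY_j\in\mathcal F$, because
$$Y_{j+1}=MQ^*-\tfrac\alpha bMQ+M\big(\gamma PY_j-Q^*+\tfrac\alpha bQ\big).$$

By the first property, an action that attains the maximum in $Y_{j+1}(x)$ has $\xi\le b/(1-\gamma)$. Its probability under $\pi$ is therefore at least $1/\kappa$, where $\kappa=|\mathcal A|^{2/((1-\gamma)\varepsilon)}$. Since $g+\gamma PY_j\ge0$, we get
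$$\langle\nu,Y_{j+1}\rangle\le\kappa\langle d,g+\gamma PY_j\rangle=\kappa\big(\langle d,g\rangle+\gamma\langle\mu,PY_j\rangle\big)\le\kappa\big(\delta+\langle\nu,Y_j\rangle\big).$$
The equality uses (3) and the second property. The last step uses Proposition 1 and $\nu\ge\gamma P^{\mathsf T}\mu$. With $n=n_\varepsilon$, it follows that
$$(1-\gamma)\langle\nu_0,Y_n\rangle\le\langle\nu,Y_n\rangle\le n\kappa^n\delta .$$

In the other direction, a maximum is at least an average, so
$$Y_{j+1}(x)\ge\sum_a\pi(a|x)(g+\gamma PY_j)(x,a)-\varepsilon .$$
Unrolling this inequality gives
$$(1-\gamma)\,\mathbb E_\pi\sum_{t<n}\gamma^tg(X_t,A_t)\le(1-\gamma)\langle\nu_0,Y_n\rangle+\varepsilon .$$
The terms of (1) with $t\ge n$ contribute $(1-\gamma)\gamma^n\,\mathbb E(V^*-V^\pi)(X_n)\le\varepsilon$. This proves the bound.

For the rate, take $\varepsilon$ to be a large enough constant multiple of $\log\log\eta/\log\eta$. Then $\kappa^n\le\sqrt\eta$ for large $\eta$, while $\delta\le2L/\eta$.

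**Part (b).** We take a chain of three mistakes and add rescaled copies of its states to obtain completeness. Put
$$\ell=\log\eta,\qquad\Lambda=2\ell,\qquad(k_0,k_1,k_2)=(2\log\ell,\ 2\ell,\ \eta/\Lambda).$$

The states are $o$ and the pairs $(t,\lambda)$ with $t\in\{0,1,2\}$ and $\lambda\in\{1/k_t,1,\Lambda\}$. The action *stop* has zero cost and leads to $o$. At $(t,\lambda)$, the action *go* costs $\lambda k_t/\eta$, which is at most one for large $\eta$. Its transitions are as follows.

- If $t=2$, it leads to $o$.
- If $t<2$ and $\lambda=1$, it leads to $(t+1,1)$.
- If $t<2$ and $\lambda\ne1$, it leads to $(t+1,\Lambda)$ with probability $\lambda/\Lambda$, and to $o$ otherwise.

The features are the constant function and $\varphi_0,\varphi_1,\varphi_2$. Here $\varphi_t$ equals $\lambda$ at $((t,\lambda),\textit{go})$ and zero elsewhere.

*Completeness.* The reward lies in $\mathcal F$. For $f=w+\sum_tw_t\varphi_t$, we have $Mf(t,\lambda)=w+\lambda w_t^+$ and $Mf(o)=w$, where $w_t^+=\max\{w_t,0\}$. Hence $PMf=w+w_1^+\varphi_0+w_2^+\varphi_1\in\mathcal F$.

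*The minimizer.* Consider $Q_\theta=-(\varphi_0+\varphi_1+\varphi_2)/\eta$. Then
$$\pi_\theta(\textit{go}\,|\,t,\lambda)=\frac1{1+e^\lambda},\qquad-\log2\le\eta V_\theta\le0 .$$
The weight $e^{\eta(\Delta_\theta-1)}$ equals one at $o$ and for *stop*. For *go* at $(t,\lambda)$, it lies between $\frac12e^{-\lambda(k_t-1)}$ and $e^{-\lambda(k_t-1)}$. The twenty weights thus sum to a number in $[1,20]$. So $m_t=\langle\mu_\theta,\varphi_t\rangle$, which does not depend on $\nu_0$, satisfies
$$\frac1{40e\,k_t}\le m_t\le\frac1{k_t}+e^{1-k_t}+\Lambda e^{-\Lambda(k_t-1)}=o(1).$$

Give initial mass $\eta^{-2}$ to each state with $\lambda\neq1$. Then
$$\langle d_\theta,\varphi_t\rangle=\frac{(1-\gamma)\,\nu_0(t,1)}{1+e}+m_t',\qquad0\le m_t'\le e^{1-k_{t-1}}+\Lambda e^{-\Lambda}+\eta^{-2},$$
where the term $e^{1-k_{t-1}}$ is absent for $t=0$. The three terms bound the contributions of the inflow to $(t,1)$, of the state $(t,\Lambda)$, and of the state $(t,1/k_t)$.

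The remainder $m_t'$ does not depend on the masses $\nu_0(\cdot,1)$, and $m_t'=o(1/k_t)$. We may therefore set
$$\nu_0(t,1)=\frac{(1+e)(m_t-m_t')}{1-\gamma}>0$$
and put the remaining mass on $o$. By (3), $\theta$ is a minimizer. Strict convexity of $V_\theta(t,1)$ in the coefficient of $\varphi_t$ shows that all minimizers give the same policy.

*The return.* Here $g=c$. The trajectory that starts at $(0,1)$ and plays *go* three times gives
$$R^*-R(\pi)\ge\frac{(1-\gamma)\,\nu_0(0,1)\,\gamma^2}{(1+e)^3\,\Lambda}=\Omega\Big(\frac1{\ell\log\ell}\Big).\qquad∎$$

### A.8 The proof of Proposition 4

In both examples $Q^*=\frac1{1-\gamma}-c$. We may thus take $Q_\theta=-\theta c$, and (3) becomes $\mathcal G'(\theta)=\langle\mu_\theta-d_\theta,c\rangle$.

**Part (a).** Use the MDP of Theorem 3(b) without the feature $\psi$, and start at $s$. The loss tends to infinity as $|\theta|\to\infty$, since $V_\theta(s)=0$ and $\max\Delta_\theta\to\infty$. So a minimizer exists.

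At $\theta=1/\alpha$ we have $\alpha V_\theta(s')=\log\frac{1+e^{-1}}2<-\frac13$. Let $W$ be the sum of the weights $e^{\eta(\Delta_\theta-1)}$. The pair $(y,\textit{go})$ has weight at least $1/e$. The condition on $\alpha$ then gives
$$W\langle d_\theta,c\rangle\le\frac{2}{1+e}\,e^{-\gamma\eta/(3\alpha)}<\frac1{e\eta}\le W\langle\mu_\theta,c\rangle .$$
Thus $\mathcal G'(1/\alpha)>0$, and every minimizer has $\theta<1/\alpha$. Its policy plays *go* at $s'$ with probability more than $1/(1+e)>1/4$, and the claim follows from (1).

**Part (b).** The states are $o$, $x_0,\dots,x_n$ and $y_0,\dots,y_n$, and the initial state is $x_0$. The action *stop* has zero cost and leads to $o$. There are $n+1$ copies of *go*, and we put $\beta=\frac{n+1}{n+2}$. At both $x_t$ and $y_t$, *go* costs $c_t=N^{t-n}$. It leads from $x_t$ to $x_{t+1}$ for $t<n$, and to $o$ from all other states.

The reference is uniform over actions. It gives mass $\frac1{2(n+1)}$ to each $y_t$, mass $\frac1{4N(n+1)}$ to each $x_t$, and the rest to $o$. Both terms of (2) are bounded below, $\rho_\theta\to\infty$ as $\theta\to\infty$, and $V_\theta(x_0)\to\infty$ as $\theta\to-\infty$. So a minimizer exists.

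At $\theta=0$ we have $\mu_\theta=\mu_0e^{-\eta c}/W$ with $W\le1$. Let $S=\sum_t\mu_\theta(y_t,\textit{go})\,c_t$, summing over the copies of *go*. Since $\mu_\theta(x_t,\textit{go})=\mu_\theta(y_t,\textit{go})/(2N)$ and $c_{t+1}=Nc_t$, we have
$$\langle d_\theta,c\rangle\le\beta c_0+S/2 .$$
Since $\eta c_1\le1$, we also have
$$S\ge\frac{\beta Nc_0}{2e(n+1)}>2\beta c_0 .$$
Hence $\langle\mu_\theta,c\rangle\ge S>\langle d_\theta,c\rangle$, and every minimizer is negative. Its policy plays *go* with probability at least $\beta$ along the chain. The mistake at $x_n$ then contributes at least $(1-\gamma)\gamma^n\beta^{n+1}\ge(1-\gamma)\gamma^n/e$ to the suboptimality. ∎
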